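# Incentivizing Massive Unknown Workers under Arbitrary Context Models: From Best-Worker Identification to Truthful Hiring

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowdsensing platform with budget $B$ must hire from up to $N$ workers whose costs are private and whose sensing abilities are an unknown function of their contexts. Exactly truthful mechanisms for this task have been designed for particular statistical models. We treat an *arbitrary* class of ability functions. We assume a fixed crowd, Bernoulli outcomes, abilities bounded away from 0 and 1, costs bounded away from 0, and a constant minimum number of hires per slot. Let $\varepsilon(n)$ be the worst-case error of identifying the most cost-effective worker from $n$ samples without incentive constraints, or $n^{-1/2}$ if that is larger. We give a randomized mechanism that is truthful, individually rational and budget feasible for every realization. Its regret, which counts both lost reward and inefficient hiring, is at most $\min_n\{n+B\varepsilon(n)\}$ up to factors polylogarithmic in $NB$.

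When costs range widely enough relative to abilities, this bound is optimal up to such factors and an additive $B^{2/3}$, in two senses. It is optimal among all mechanisms with the above guarantees if one context has known ability. It is optimal among deferred-acceptance mechanisms for every class, even if only lost reward is counted. In both cases, for $\beta\in[1/2,1]$, regret $\tilde O(B^\beta)$ is attainable with public costs if and only if regret $\tilde O(B^{1/(2-\beta)})$ is attainable truthfully. Our main tool turns any identification algorithm into upper confidence bounds that are valid for all workers and tight for most. We make no claim of computational efficiency.

## I. Introduction

A crowdsensing platform buys data from the owners of phones, vehicles and other sensing devices. Each worker's cost is known only to that worker, and each worker's sensing ability can be learnt only by paying for data. When the crowd is massive, the budget may not cover even one trial per worker.

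Li, Chai, Yang, Hu and Duan [1] addressed this difficulty through contexts. They assume that ability is an $\alpha$-Hölder function of a context in $[0,1]^M$. Their off-line *Context-Aware CMAB-based Incentive* (CACI) mechanism samples the cells of a partition without regard to the bids, and then runs one auction on the estimates. Its regret is $\tilde O(B^{(2\alpha+M)/(3\alpha+M)})$. This raises two questions. Which kinds of context information allow a massive crowd to be incentivized with a small budget? And how much of the regret is due to incentives, as opposed to learning?

The design of CACI cannot answer these questions in general, because estimating every ability can be far harder than finding a good worker. Suppose that all workers are equally able, except those of one unknown faulty context. Testing the two cheapest workers with distinct contexts finds the best worker, whereas locating the fault can take about $N$ samples. An efficient learner must therefore let the bids guide its sampling. But then a worker may be able to steer the samples that determine its own price.

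We resolve this conflict for every context model. We show that any algorithm for identifying the best worker can be converted, at polylogarithmic overhead, into an *envelope*: a vector of upper confidence bounds that is valid for all workers and tight for seven eighths of them. The conversion uses no bids, and it bounds the abilities of workers who are never sampled. An envelope lets us discard half of the crowd safely. Repeating this with threshold prices gives a truthful auction.

Our main contributions are as follows.

- For every context model, we give a truthful mechanism with regret $\tilde O(\min_n\{n+B\varepsilon_N(n)\})$, where $\varepsilon_N$ is the identification error defined in Sec. IV (Theorems 1 and 2).
- For a sufficiently wide cost range, we prove two lower bounds that match up to logarithms and an additive $B^{2/3}$. The first covers all mechanisms that are truthful for every realization. It assumes one context of known ability, and counts both lost reward and inefficient hiring (Theorem 3). The second covers deferred-acceptance mechanisms, including CACI. It holds for every model and counts lost reward only (Theorem 4).
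- For the same cost range, we show that the minimax regret with public costs is $\max_{n\le B}n\varepsilon_N(n)$, up to logarithms and an additive $\sqrt B$ (Theorem 5).
- Under the conditions of either lower bound, truthfulness therefore changes a regret exponent $\beta\ge1/2$ into exactly $1/(2-\beta)$, whatever the model (Theorem 6). The classical change from $1/2$ to $2/3$ and the exponent of CACI are two values of this map.

Sec. II reviews related work, Sec. III describes the model, and Sec. IV introduces the identification problem. Sec. V presents our mechanism and Sec. VI the lower bounds. Sec. VII derives the price of truthfulness, and Sec. VIII concludes. The propositions are proved in the appendices.

## II. Related Work

Babaioff, Sharma and Slivkins [3] and Devanur and Kakade [4] showed that deterministic truthful pay-per-click auctions suffer regret of order $T^{2/3}$, for welfare and revenue respectively. The many-agent lower bound in [3] needs further axioms. Truthfulness in expectation avoids this barrier, at the price of highly variable payments [5]. Kandasamy et al. [6] derived a $T^{2/3}$ lower bound from the difficulty of estimating VCG prices, and our Theorem 3 also reads an estimate off a mechanism's behavior.

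In procurement, Biswas et al. [2] treated individually unknown workers under a budget, and Li et al. [1] added Hölder contexts. Chen, Feng and Zhao [7] obtained welfare regret $\tilde O((ng)^{1/3}T^{2/3})$ for $n$ producers and $g$ task contexts. Their exactly truthful mechanism explores independently of the bids, and they ask how payments can safely use adaptively collected evidence. Zhang and Luo [8] allow general function classes, with the incentive guarantee of a second-price auction in each round. We know of no earlier characterization of exactly truthful regret for general classes.

Without incentives, the decision-estimation coefficient [9] gives upper and lower bounds for general classes, separated by a measure of estimation complexity. Hanneke and Wang [10] characterize bandit learnability, with an exponential range of possible sample complexities. Our sharper relations rely on taking the worst case over all crowds and costs. That cumulative regret bounds identification error is classical [11].

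Our auction combines deferred acceptance [12] with the halving schedule of median elimination [13]. The envelope analysis uses ideas from sample compression [14] and the paired-sample symmetrization of [15]. To our knowledge, the conversion of identification into envelopes is new.

## III. System Model and Problem Description

### A. System Model

Fix constants $K\ge1$, $0<\mu_{\min}<\mu_{\max}<1$ and $0<b_{\min}<1$, and put $\kappa=\mu_{\max}/\mu_{\min}$. Let $B\ge2$ and $N\ge2K$ be integers. Unless stated otherwise, hidden constants depend only on these four constants, and $\tilde O$ also hides powers of $\ln(NB)$.

A *context model* is any nonempty set $\mathcal F$ of functions from a set $\mathcal S$ to $[\mu_{\min},\mu_{\max}]$. A *crowd* is a finite set of workers with public contexts $s_i\in\mathcal S$, which may repeat. The platform knows $\mathcal F$ but not the true function $f\in\mathcal F$. Each hire, or *sample*, of worker $i$ yields an independent Bernoulli outcome with mean $\mu_i=f(s_i)$.

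Worker $i$ has a private cost $c_i\in[b_{\min},1]$ per hire and submits one bid $b_i\in[b_{\min},1]$. In each slot, the mechanism either stops or hires at least $K$ distinct workers and makes nonnegative payments. Let $n_i$ and $P_i$ be worker $i$'s total hires and total payment. Let $\omega$ collect the mechanism's coins and all potential outcomes. All rules are measurable.

**Definition 1 (Admissibility).** A mechanism is *admissible* if the following hold for every $\omega$.

- *Budget feasibility:* $\sum_iP_i\le B$ for all bids.
- *Truthfulness:* whatever the others bid, $b_i=c_i$ maximizes $P_i-c_in_i$.
- *Individual rationality:* this maximum is nonnegative.

**Definition 2 (Deferred acceptance).** A mechanism is of *deferred-acceptance type* if, before each slot, it determines a set of active workers with the following properties. The sets shrink over time, only active workers are hired, and every hire is paid at least the worker's bid. Moreover, for every $\omega$, lowering the bids of any workers active in slot $t$ leaves the hires and payments of slots $1,\dots,t$ unchanged.

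Off-line CACI is of this type. So is any descending clock auction that hires workers at their current clock prices.

### B. Problem Formulation

Let $\rho_i=\mu_i/c_i$, and let $\rho_{(k)}$ be the $k$-th largest of these ratios. The baseline of [1] knows the abilities. It repeatedly hires the $K$ workers with the largest ratios, at prices $\mu_i/\rho_{(K+1)}$, and so earns $B\rho_{(K+1)}$ up to rounding. (In [1] the prices are also capped at the largest possible bid. We use the uncapped value, as the regret proof in [1] does.)

Under truthful bidding, we measure two departures from this baseline:
$$\mathsf{Loss}=B\rho_{(K+1)}-\mathbb E\sum_i\mu_in_i,\qquad \mathsf{Waste}=\mathbb E\sum_in_i\big(\rho_{(K)}c_i-\mu_i\big)^+ .$$
The first is the reward regret of [1]. The second charges for hiring workers outside the top $K$, and is the analogue of the welfare regret of [3].

We study three minimax quantities. Each is a supremum over crowds of at most $N$ workers, of an infimum over policies, of a supremum over $f\in\mathcal F$ and the costs.

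- $R^{\rm tr}_N(B)$ refers to $\max\{\mathsf{Loss},\mathsf{Waste}\}$ and admissible mechanisms.
- $R^{\rm da}_N(B)$ refers to $\mathsf{Loss}$ alone and admissible mechanisms of deferred-acceptance type.
- $R^{\rm pub}_N(B)$ refers to the ordinary budgeted bandit problem. Costs are public, one worker is hired per slot and paid its cost, and the regret is $B\rho_{(1)}-\mathbb E\sum_i\mu_in_i$.

In the first two, crowds have more than $K$ workers. All three are nonnegative, as a crowd of identical workers shows. The next two assumptions are used only for lower bounds.

**Assumption 1 (Wide cost range).** $b_{\min}<\kappa^{-2}$.

**Assumption 2 (One known context).** There are $s_0\in\mathcal S$ and $\mu_0$ such that $f(s_0)=\mu_0$ for all $f\in\mathcal F$.

Assumption 2 says that a crowd may contain workers who have already been profiled. A lower bound for a submodel that satisfies it also applies to the full model.

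## IV. Baseline Problem: Identifying the Best Worker

We now remove payments and incentives altogether. Given a crowd and known weights $w_i\in(0,1]$, an algorithm adaptively takes at most $n$ samples and returns a worker $\hat\imath$. Define
$$e_N(n)=\sup_{\text{crowd},\,w}\ \inf_{\text{algorithm}}\ \sup_{f\in\mathcal F}\ \mathbb E\Big[\max_iw_i\mu_i-w_{\hat\imath}\mu_{\hat\imath}\Big],$$
where crowds have at most $N$ workers and algorithms may be randomized. Put
$$\varepsilon_N(n)=\max\{e_N(n),n^{-1/2}\},\qquad \nu(\epsilon)=\min\{n\ge1:\varepsilon_N(n)\le\epsilon\}.$$
Both functions are non-increasing. For $\epsilon\le1$ we have $\epsilon^{-2}\le\nu(\epsilon)=O(\epsilon^{-2}N\ln N)$, the upper bound by uniform sampling. Our results are stated in terms of
$$\Phi_N(B)=\min_{n\ge1}\{n+B\varepsilon_N(n)\},\qquad \Psi_N(B)=\max_{1\le n\le B}n\,\varepsilon_N(n).$$

**Lemma 1.** Let $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. Consider a finite list of weighted items, each of which is a worker from a crowd of at most $N$ workers, with repetitions allowed. Some algorithm takes $O(\nu(\epsilon)\ln^2(2/\delta))$ samples and, for every $f$, returns with probability at least $1-\delta$ an item whose weighted ability is within $6\epsilon$ of the best.

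*Proof.* Keep only the heaviest item of each worker. Some algorithm with $\nu(\epsilon)$ samples has expected error at most $2\epsilon$. Run it $\lceil\log_2(2/\delta)\rceil$ times. By Markov's inequality, one output has error at most $4\epsilon$, except with probability $\delta/2$. With $O(\epsilon^{-2}\ln(2/\delta))$ further samples each, all outputs are estimated within $\epsilon$, except with probability $\delta/2$. Return the output with the largest weighted estimate. ∎

For the lower bounds we turn weights into costs. Rescale the weights so that the largest is 1, which can only increase errors. Delete the workers of weight below $1/\kappa$, who cannot beat the heaviest worker. Then set
$$c_j=\frac1{\kappa w_j}\in[1/\kappa,1],\qquad\text{so that}\qquad\rho_j=\kappa w_j\mu_j. \tag{1}$$
These costs are legal under Assumption 1. For a set $Q$ of workers, write $\rho(Q)=\max_{j\in Q}\rho_j$.

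## V. Our Envelope-Halving Mechanism

### A. Mechanism Design

The following proposition is our main technical result. It allows *floors* $z_i$, below which abilities need not be resolved. The floors are zero in our mechanism and are needed only in Sec. VII.

**Proposition 1 (Envelopes).** Let $S$ be a crowd of at most $N$ workers, let $z_i\in[0,1/b_{\min}]$, and let $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. Write $\bar\mu_i=\max\{\mu_i,z_i\}$ and $\zeta=96\epsilon/\mu_{\min}^2$. There is a randomized procedure $\mathsf{Env}(S)$ that always takes $\tilde O(\nu(\epsilon))$ samples, all from $S$, and returns positive numbers $(u_i)_{i\in S}$. For every $f\in\mathcal F$, with probability at least $1-\delta$:

(a) $u_i\ge\bar\mu_i$ for every $i\in S$;

(b) $u_i\le(1+\zeta)\bar\mu_i$ for all but at most $|S|/8$ workers;

(c) the sum of $(z_i-\mu_i)^+$ over the samples taken is $\tilde O\big(\sup_{\epsilon\le\epsilon'\le1}\epsilon'\nu(\epsilon')\big)$.

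Here $\tilde O$ hides powers of $\ln(N/(\epsilon\delta))$.

Call a worker *tight* if it satisfies the inequality in (b). When $S$ is a singleton, (b) says that its worker is tight. The faulty-context example shows that exceptions must be allowed in general.

> **Algorithm 1: Envelope halving**
>
> ▷ *Initialization*
> 1. Let $S$ be the whole crowd, and set $p_i=1$ for all $i$.
>
> ▷ *Exploration phase.* While $|S|>K$, perform the following stage.
>
> 2. If $|S|\ge4K$, compute $u=\mathsf{Env}(S)$ and set $k=\lceil|S|/2\rceil$. Otherwise compute $u_i=\mathsf{Env}(\{i\})$ for each $i\in S$ and set $k=K$. Each requested sample occupies one slot, in which the requested worker and the $K-1$ lowest-indexed other members of $S$ are hired at their current prices.
> 3. Sort $S$ by decreasing $u_i/b_i$, breaking ties by index. Let $\lambda$ be the $(k+1)$-th value.
> 4. Keep the first $k$ workers in $S$, and set $p_i\leftarrow\min\{p_i,u_i/\lambda\}$ for each of them.
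>
> ▷ *Exploitation phase*
>
> 5. Hire the $K$ remaining *winners* at their prices for as long as the budget allows.

There are at most $L=\lceil\log_2N\rceil$ stages and at most $L+4K$ calls to $\mathsf{Env}$. Let $n^*$ attain $\Phi_N(B)$. We use
$$\epsilon=\varepsilon_N(n^*),\qquad\delta=\frac1{B(L+4K)},\qquad z=0 .$$
Since $\nu(\epsilon)\le n^*\le B+1$, the number of exploration hires has a bid-independent bound $X=\tilde O(n^*)$. If $X>B$, the mechanism hires nobody.

### B. Regret Analysis

A poor worker who is not tight may survive a stage at the expense of a good one. The next lemma shows that the resulting loss stays small.

**Lemma 2.** Run the exploration phase with any floors, and suppose that (a) and (b) hold in every call. Let $\rho^-$ be the largest value of $\bar\mu_j/b_j$ among the dropped workers. Then every winner $i$ satisfies
$$\bar\mu_i/b_i\ \ge\ \bar\mu_i/p_i\ \ge\ (1+\zeta)^{-L}\rho^- .$$

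*Proof.* A kept worker has $b_i\le u_i/\lambda$, so $p_i\ge b_i$ throughout. Let $S_\ell$ and $\lambda_\ell$ be the initial set and the threshold of stage $\ell$. A worker dropped in stage $\ell$ has $\bar\mu_j/b_j\le u_j/b_j\le\lambda_\ell$. A tight worker kept in stage $\ell$ has $\bar\mu_j/b_j\ge\lambda_\ell/(1+\zeta)$.

Suppose that stage $\ell$ is not the last. Then $|S_{\ell+1}|\ge2K$, so stage $\ell+1$ drops at least $|S_{\ell+1}|/3\ge|S_\ell|/6$ workers. At most $|S_\ell|/8$ workers failed to be tight in stage $\ell$. Hence some worker dropped in stage $\ell+1$ was tight and kept in stage $\ell$, and therefore
$$\lambda_{\ell+1}\ge\lambda_\ell/(1+\zeta).$$
The last threshold $\lambda$ is thus at least $(1+\zeta)^{-(L-1)}\rho^-$. All workers are tight in the last stage, so each winner has $p_i\le u_i/\lambda\le(1+\zeta)\bar\mu_i/\lambda$. ∎

**Theorem 1.** For every context model, every crowd of more than $K$ and at most $N$ workers, every $f\in\mathcal F$ and all costs, Algorithm 1 satisfies
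$$\max\{\mathsf{Loss},\mathsf{Waste}\}=\tilde O\big(\Phi_N(B)\big).$$

*Proof.* All ratios are at most $1/b_{\min}$. If $X>B$, the loss is $O(B)=O(X)$ and the waste is zero. Otherwise, Lemma 2 applies with probability at least $1-1/B$, and the failure event contributes $O(1)$ to both quantities. Assume that the lemma applies.

Only $K$ workers remain, so $\rho^-\ge\rho_{(K+1)}$. The exploitation phase spends at least $B-X-K$, at an expected reward of at least $(1+\zeta)^{-L}\rho_{(K+1)}$ per unit of money. The loss is therefore at most $\rho_{(K+1)}(X+K+L\zeta B)$.

Exploration contributes $O(X)$ to the waste. A winner contributes during exploitation only if $\rho_i<\rho_{(K)}$. In that case a worker of ratio at least $\rho_{(K)}$ was dropped, so $\rho_i\ge(1-L\zeta)\rho_{(K)}$ by Lemma 2. Since $\sum_ic_in_i\le B$, exploitation contributes at most $\rho_{(K)}L\zeta B$.

Both totals are $\tilde O(n^*+B\epsilon)=\tilde O(\Phi_N(B))$. ∎

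### C. Truthfulness and Individual Rationality

**Theorem 2.** Algorithm 1 is admissible and of deferred-acceptance type. Consequently, $R^{\rm tr}_N(B)$ and $R^{\rm da}_N(B)$ are both $\tilde O(\Phi_N(B))$.

*Proof.* Budget feasibility holds by construction. Fix $\omega$ and the bids of all workers other than $i$. Consider the reference run in which $i$ is placed first in every sort. It offers $i$ a sequence of hires at non-increasing prices, and this sequence does not depend on $b_i$.

Whenever $i$ is kept, the kept set consists of $i$ and the best $k-1$ others, and $\lambda$ is the $k$-th best value among the others. By induction, the actual run agrees with the reference run until $i$ is dropped. With $u_i$ and $\lambda$ taken from the reference run, $i$ is kept if $b_i<u_i/\lambda$ and dropped if $b_i>u_i/\lambda$.

Every bid therefore selects a prefix of the reference sequence. The truthful bid selects all hires priced above $c_i$ and none priced below $c_i$. It thus maximizes utility, and that utility is nonnegative.

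Finally, lowering the bids of kept workers changes neither the kept set nor $\lambda$. Together with $p_i\ge b_i$, this verifies Definition 2. ∎

## VI. Lower Bounds

Both lower bounds turn a mechanism of small regret into an identification algorithm that takes few samples.

### A. All Admissible Mechanisms

**Theorem 3.** Under Assumptions 1 and 2,
$$\min_{n\ge1}\{n+Be_N(n)\}=\tilde O\big(R^{\rm tr}_N(B)+1\big).$$
In particular, $R^{\rm tr}_N(B)+B^{2/3}=\tilde\Theta(\Phi_N(B))$.

*Proof.* Put $R=R^{\rm tr}_N(B)+1$. We use the following proposition.

**Proposition 2.** Under Assumptions 1 and 2, for every weighted crowd of at most $N-K$ workers, some procedure takes $O(R)$ samples and estimates $\max_jw_j\mu_j$ within $O(R\ln B/B)$ with probability at least $3/4$, for every $f$.

Given a weighted crowd of at most $N$ workers, split it into two halves. Each has at most $\lceil N/2\rceil\le N-K$ workers. Estimate the best value in each half by the median of $O(\ln(NB))$ independent runs of Proposition 2. Keep the half with the larger estimate, and recurse until one worker remains.

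With probability at least $1-1/B$, all estimates are accurate, and each of the at most $L$ steps loses $O(R\ln B/B)$. Hence $e_N(n)=\tilde O(R/B)$ for some $n=\tilde O(R)$, which is the first claim. Increasing $n$ to at least $B^{2/3}$ gives $\Phi_N(B)=\tilde O(R+B^{2/3})$. The converse follows from Theorem 2 and $\Phi_N(B)\ge B^{2/3}$. ∎

### B. Deferred-Acceptance Mechanisms

**Theorem 4.** Under Assumption 1, for every context model,
$$R^{\rm da}_N(B)+B^{2/3}=\tilde\Theta(\Phi_N(B)).$$

*Proof.* Put $R=R^{\rm da}_N(B)+B^{2/3}$. By Theorem 2, it remains to show $\Phi_N(B)=\tilde O(R)$.

**Proposition 3.** Under Assumption 1, let $Q$ be a crowd with known costs in $[1/\kappa,1]$ and $2K+2\le|Q|\le N/(K+1)$. For every $n\ge1$, some procedure takes at most $n$ samples and returns a nonempty $Q'\subseteq Q$ such that, for every $f$,
$$\Pr\big[|Q'|>|Q|/2\big]=O(R/n),\qquad\mathbb E[\rho(Q)-\rho(Q')]\le(R+n)/B .$$

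Given a weighted crowd, assign costs by (1) and split it into $O(1)$ parts of size at most $N/(K+1)$. In each part, apply Proposition 3 repeatedly with $n=\lceil CRL\rceil$ until fewer than $2K+2$ workers remain. Abandon the attempt if a step fails to halve the set.

An attempt has at most $L$ steps. For a large constant $C$, it is abandoned with probability at most $1/4$. By Markov's inequality, the best ratio falls by more than $4L(R+n)/B$ with probability at most $1/4$.

Make $O(\ln B)$ independent attempts per part and pool their $O(\ln B)$ survivors. With probability at least $1-1/B$, the pool contains a worker within $\tilde O(R/B)$ of the best. Sample each pooled worker $\lceil B^{2/3}\rceil$ times and return the one with the largest weighted mean, or any worker if the pool is empty. This adds expected error $\tilde O(B^{-1/3})$.

In total, $\tilde O(R)$ samples give expected error $\tilde O(R/B)$. Since $R\ge B^{2/3}$, the claim follows. ∎

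## VII. The Price of Truthfulness

### A. Regret with Public Costs

**Theorem 5.** For every context model, $R^{\rm pub}_N(B)=\tilde O(\Psi_N(B))$. Under Assumption 1, also $R^{\rm pub}_N(B)\ge\max_{n\le B}ne_N(n)$, and hence
$$R^{\rm pub}_N(B)+\sqrt B=\tilde\Theta(\Psi_N(B)).$$

*Proof.* The regret is the expectation of
$$\rho_{(1)}\cdot(\text{unspent budget})+\sum_{\text{hires}}\big(\rho_{(1)}c_i-\mu_i\big), \tag{2}$$
in which every term is nonnegative.

*Lower bound.* Assign costs by (1), and let $V=\max_jw_j\mu_j$. Run a policy for at most $n\le B$ hires. Choose $t$ uniformly from $\{1,\dots,n\}$ and return the $t$-th worker hired, or any worker if the policy stopped earlier. A hire of $j$ contributes $c_j\kappa(V-w_j\mu_j)\ge V-w_j\mu_j$ to (2). Each of the first $n$ hires that is not made leaves one unit unspent, which contributes $\kappa V\ge V$. The identification error is therefore at most the regret divided by $n$.

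*Upper bound.* Maintain a champion and a number $\theta$, initially any worker and $0$. Run one phase for each $\epsilon=1,\frac12,\frac14,\dots$ with $\epsilon\ge\varepsilon_N(B)$. There are $O(\ln B)$ phases.

In a phase, run the exploration of Algorithm 1 with $K=1$, bids $b_i=c_i$ and floors $z_i=\min\{\theta c_i,1/b_{\min}\}$, paying each hire its cost. For the winner $i$ and its last envelope value $u_i$, put $\theta'=u_i/((1+\zeta)c_i)$. If $\theta'>\theta$, make $i$ the champion and set $\theta=\theta'$. After the last phase, hire the champion repeatedly. Stop whenever the next hire is unaffordable. Choose $\delta$ so that all calls succeed with probability at least $1-1/B$, and assume that they do.

We claim that $\theta$ never exceeds the champion's ratio. If this holds before a phase, then $z_i=\theta c_i$, and tightness gives $\theta'\le\max\{\rho_i,\theta\}$. So an update has $\theta'\le\rho_i$, which proves the claim. By (a) and Lemma 2,
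$$\theta'\ge(1+\zeta)^{-L-1}\rho_{(1)}.$$
Consequently, phase $\epsilon$ starts and ends with $\rho_{(1)}-\theta=\tilde O(\epsilon)$.

A sample of $i$ contributes at most $(\rho_{(1)}-\theta)+(z_i-\mu_i)^+$ to (2). By Proposition 1, phase $\epsilon$ contributes $\tilde O(\sup_{\epsilon\le\epsilon'\le1}\epsilon'\nu(\epsilon'))$. For such $\epsilon'$, put $n=\nu(\epsilon')\le B$. If $n\ge2$, then $\epsilon'<\varepsilon_N(n-1)$, so $\epsilon'n\le2\Psi_N(B)$. If $n=1$, then $\epsilon'n\le1\le\Psi_N(B)$.

The champion contributes $\tilde O(B\varepsilon_N(B))=\tilde O(\Psi_N(B))$. The unspent budget and the failure event contribute $O(1)$. ∎

### B. The Exponent Law

**Theorem 6.** Let Assumption 1 hold, and let $\beta\in[1/2,1]$. For every context model, the following are equivalent. Each bound is required for all $N$ and all $n$ or $B$, and its hidden constants and logarithmic powers may depend on the model.

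1. $\varepsilon_N(n)=\tilde O(n^{\beta-1})$, where $\tilde O$ hides powers of $\ln(Nn)$.
2. $R^{\rm pub}_N(B)=\tilde O(B^\beta)$.
3. $R^{\rm da}_N(B)=\tilde O(B^{1/(2-\beta)})$.

They imply the following statement, and under Assumption 2 they are equivalent to it.

4. $R^{\rm tr}_N(B)=\tilde O(B^{1/(2-\beta)})$.

*Proof.* Statement 1 is equivalent to $\Psi_N(B)=\tilde O(B^\beta)$, and hence to statement 2 by Theorem 5. Since $1/(2-\beta)\ge2/3$, Theorems 2–4 reduce the rest to showing that statement 1 is equivalent to $\Phi_N(B)=\tilde O(B^{1/(2-\beta)})$.

For the forward direction, take $n=\lceil B^{1/(2-\beta)}\rceil$. For the converse, fix $n$. Let $\ell\ge1$ be a polylogarithm of $Nn$ such that $\Phi_N(B)\le\ell B^{1/(2-\beta)}$ for all $2\le B\le n^2$. Take $B=\lfloor(n/\ell)^{2-\beta}\rfloor$. If $B<2$, then $n<2\ell$ and statement 1 is trivial. Otherwise $\Phi_N(B)\le n$, so its minimizer is at most $n$. Hence $\varepsilon_N(n)\le n/B=\tilde O(n^{\beta-1})$. ∎

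### C. Examples

Under Assumption 1 and for $N\ge B$, the following rates are tight up to logarithms and model-dependent constants.

| Context model | $R^{\rm pub}_N(B)$ | $R^{\rm tr}_N(B)$ and $R^{\rm da}_N(B)$ |
|---|---|---|
| $\alpha$-Hölder on $[0,1]^M$, $0<\alpha\le1$ | $B^{\frac{\alpha+M}{2\alpha+M}}$ | $B^{\frac{2\alpha+M}{3\alpha+M}}$ |
| The same, with at most one faulty context of ability $\mu_{\min}$ | $B^{\frac{\alpha+M}{2\alpha+M}}$ | $B^{\frac{2\alpha+M}{3\alpha+M}}$ |
| Non-decreasing on $[0,1]$, possibly discontinuous | $B^{2/3}$ | $B^{3/4}$ |

In the first two rows, take cells of diameter $\epsilon^{1/\alpha}$ and test the two heaviest workers with distinct contexts in each cell. This gives $\nu(\epsilon)=\tilde O(\epsilon^{-2-M/\alpha})$. In the third row, sort the crowd and estimate endpoint abilities within $\epsilon$. Bisect every interval whose endpoint estimates differ by more than $3\epsilon$. Only $O(1/\epsilon)$ intervals are split at each depth, so $\nu(\epsilon)=\tilde O(\epsilon^{-3})$.

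For the lower bounds, suppose that a model contains $f_0,f_1,\dots,f_d$ with $2\le d\le N$. Suppose that, on contexts $s_1,\dots,s_d$, each $f_j$ differs from $f_0$ only by an increase of $\epsilon$ at $s_j$. With weights $\mu_{\min}/f_0(s_j)$, the standard $d$-armed argument [16] gives $e_N(n)=\Omega(\epsilon)$ when $n$ is at most a small constant times $d/\epsilon^2$. Disjoint bumps give $d=\Theta(\epsilon^{-M/\alpha})$, and a staircase gives $d=\Theta(1/\epsilon)$. In both families one further context can be left unperturbed, so Assumption 2 holds for the submodel.

The public-cost rate in the first row is the familiar one for bandits in metric spaces [17]. The last column shows that the exponent of CACI is optimal in both of our senses. The same exponent is attained in the second row, where estimating all abilities is unaffordable for $N\gg B$.

## VIII. Conclusion

We have reduced truthful hiring from a massive crowd to best-worker identification, for every context model and with only polylogarithmic overhead in the crowd size. Under the assumptions of our lower bounds, the reduction is optimal up to logarithms and an additive $B^{2/3}$, and it changes the regret exponent from $\beta$ to $1/(2-\beta)$.

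Three questions remain. For lost reward alone, we prove optimality only among deferred-acceptance mechanisms, and other admissible mechanisms may do better. Our sampling scheme is explicit given an identification algorithm, but its decoder comes from the minimax theorem and need not be efficiently computable. Finally, we have not treated the on-line arrivals considered in [1].

## Appendix A. Proof of Proposition 1

We run the identification algorithm on many randomly drawn workers, weighted so that they appear tied. It can sample most of them only lightly. It must therefore rule out that they are better than they appear by using *other* workers' outcomes. Symmetrization shows that these outcomes do the same for a fresh worker.

### 1. Parameters

Put $\Delta_0=48\epsilon/\mu_{\min}$. If $\Delta_0>1$, return $u_i=\max\{1,z_i\}$ without sampling. Otherwise let $\mathcal D$ be the set of scales $2^j\Delta_0\le1$ with integer $j\ge0$, and set
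$$\eta=\frac1{160|\mathcal D|},\qquad v=\mu_{\min}(1-\mu_{\max}),\qquad\Gamma=(2e/\eta)^{16/v},$$
$$k_0=\lceil\log_2(3/\delta)\rceil,\qquad\delta_2=\frac\delta{3k_0},\qquad\delta_1=\frac{\delta_2}{32N|\mathcal D|\lceil1/\Delta_0\rceil}.$$

Fix $\Delta\in\mathcal D$, and put $\epsilon_\Delta=\mu_{\min}\Delta/48\in[\epsilon,1]$. For a parameter $\Lambda\ge1$, let $\mathcal A$ be the algorithm of Lemma 1 with accuracy $6\epsilon_\Delta=\mu_{\min}\Delta/8$ and failure probability $e^{-\Lambda}$. Let $q$ be its sample bound. Define
$$m_0=\Big\lceil\frac{64\Lambda}{\mu_{\min}^2\Delta^2}\Big\rceil,\qquad m_1=\Big\lceil\frac{\ln(2/\eta)}{\Delta^2}\Big\rceil,\qquad H=\lfloor q/m_1\rfloor .$$
Let $r$ be the least positive integer with
$$\eta^2r\ge2(H+1)\ln(2r+1). \tag{3}$$
Put $\delta_0=4rm_0e^{-2\Lambda}+e^{-\Lambda}$. The numbers $q$, $m_0$ and $r$ are polynomially bounded in $N/\epsilon$ and $\Lambda$. We can therefore choose $\Lambda=O(\ln(N/(\epsilon\delta)))$ so that
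$$(m_0+1)\Gamma\delta_0\le\eta\delta_1. \tag{4}$$

### 2. The experiment at scale $\Delta$

1. Create $r$ *real* items and $r-1$ *idle* items. Assign each item $a$ an independent uniform worker from $S$. Write $s_a$, $\mu_a$ and $z_a$ for that worker's context, ability and floor.
2. For each item, take up to $m_0$ *pilot* samples. Discard the item as soon as the mean of its first $k$ pilot samples is below $z_a-2\Delta-\sqrt{\Lambda/k}$. For a retained item, let $\hat\mu_a$ be its pilot mean, clipped to $[\mu_{\min},\mu_{\max}]$.
3. Run $\mathcal A$ on the retained real items, if there are any, with weights $\mu_{\min}/\hat\mu_a$ and fresh *main* samples. If it takes $T_a$ samples of item $a$, put $h_a=\lfloor T_a/m_1\rfloor$. Put $h_a=0$ for all other items. Then $\sum_ah_a\le H$.
4. Sample every retained item further, until it has exactly $(h_a+1)m_1$ main samples.

Since $r=\tilde O(1+q\Delta^2)$ and $\nu(\epsilon_\Delta)\ge\Delta^{-2}$, the number of samples is at most
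$$2r(m_0+m_1)+q=\tilde O(\nu(\epsilon_\Delta)).$$

Think of each item's pilot and main outcomes as drawn in advance. Call a pilot sequence *accurate* if, for every $k\le m_0$, the mean of its first $k$ entries is within $\sqrt{\Lambda/k}$ of $\mu_a$. By Hoeffding's inequality, this fails with probability at most $2m_0e^{-2\Lambda}$. An accurate pilot has three consequences.

- If $\mu_a\ge z_a-2\Delta$, the item is retained.
- If the item is retained, then $|\hat\mu_a-\mu_a|\le\mu_{\min}\Delta/8$.
- If $G=z_a-\mu_a>4\Delta$, the item is discarded within $k=\lceil16\Lambda/G^2\rceil\le m_0$ samples, because $2\sqrt{\Lambda/k}\le G/2<G-2\Delta$.

An item of the third kind contributes at most $G+16\Lambda/G=O(\Delta m_0)$ to the sum in (c). Every other sample contributes at most $4\Delta$. So when all pilots are accurate, this scale contributes
$$\tilde O\big(\epsilon_\Delta\,\nu(\epsilon_\Delta)\big). \tag{5}$$

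### 3. What the experiment reveals

Let $\Pi$ be any finitely supported prior on $\mathcal F$, and draw $f\sim\Pi$. For a multiset $D$ of worker–outcome pairs, define
$$\Pi[g\mid D]\ \propto\ \Pi(g)\prod_{(i,y)\in D}g(s_i)^y\big(1-g(s_i)\big)^{1-y}.$$
If $D$ is the complete data of an adaptive experiment, this is the conditional law of $f$ given everything the experiment observes, including its coins. We also use the formula for other multisets $D$.

Say that worker $i$ is *unresolved by $D$* if $\mu_i\ge z_i-2\Delta$ and
$$\Pi\big[\{g:g(s_i)-\mu_i\in[\Delta,3\Delta]\}\ \big|\ D\big]>\delta_1 .$$

**Lemma 3.** The expected fraction of $S$ that is unresolved by the data of the experiment is at most $5\eta$.

*Proof.* Add one more idle item, and generate the $2r$ items as follows. Draw $r$ pairs of items, with their workers and outcome sequences. Then use independent fair bits to choose the real member of each pair. The real items are listed in the order of their pairs.

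A *profile* is a vector $h'$ of $2r$ nonnegative integers with sum at most $H$. There are at most $(2r+1)^H$ profiles. Let $D(h')$ consist of the pilot samples taken in step 2, together with the first $(h'_a+1)m_1$ main outcomes of each retained item $a$. Let $D_{-a}(h')$ omit all samples of item $a$. Let $\chi_a(h')$ indicate that the worker of item $a$ is unresolved by $D_{-a}(h')$. For fixed $h'$, this indicator depends neither on the fair bits nor on the coins of $\mathcal A$. Let $h$ be the profile that actually occurs.

*Step 1: real items.* Let $a$ be the real item of a fixed pair. A clipped pilot mean has at most $m_0+1$ possible values $\tau$. For each of them, consider a modified experiment on the same probability space, which skips the pilot of $a$, retains $a$, and sets $\hat\mu_a=\tau$. Let $D^\tau$ be its complete data and $o^\tau$ the output of $\mathcal A$. Put
$$A_\tau=\{g:g(s_a)\ge\tau+\Delta/2\}.$$

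If $f\in A_\tau$, item $a$ has weighted ability at least $\mu_{\min}(1+\Delta/2)$. Every other retained item with an accurate pilot has weighted ability at most $\mu_{\min}(1+\Delta/8)$. The difference exceeds the accuracy of $\mathcal A$. Hence $\Pr[f\in A_\tau,\ o^\tau\ne a]\le\delta_0$. Conditioning on the observations of each modified experiment, we find that
$$Z=\sum_\tau\Pi[A_\tau\mid D^\tau]\,\mathbf 1\{o^\tau\ne a\}$$
has $\mathbb EZ\le(m_0+1)\delta_0$. By (4) and Markov's inequality, $\Pr[\Gamma Z>\delta_1]\le\eta$.

Let $\bar y$ be the mean of the first $m_1$ main outcomes of $a$. We claim that $\chi_a(h)=0$ whenever all of the following hold:

(i) the pilot of $a$ is accurate;

(ii) $|\bar y-\mu_a|\le\Delta$;

(iii) $\Gamma Z\le\delta_1$;

(iv) $h_a=0$ and $\mathcal A$ does not return $a$.

We may assume $\mu_a\ge z_a-2\Delta$, so that $a$ is retained. Take $\tau=\hat\mu_a$. The actual run of $\mathcal A$ coincides with its run in the modified experiment. Also, $D^\tau$ is $D_{-a}(h)$ together with the $m_1$ main outcomes of $a$. Since $\tau\le\mu_a+\Delta/8$, the set
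$$W=\{g:g(s_a)-\mu_a\in[\Delta,3\Delta]\}$$
is contained in $A_\tau$. Hence $\Pi[W\mid D^\tau]\le Z$.

For $g\in W$ we have $|g(s_a)-\bar y|\le4\Delta$. Recall that the Bernoulli divergence satisfies $\mathrm{kl}(x,p)\le(x-p)^2/(p(1-p))$. The likelihood of these $m_1$ outcomes under $g$, divided by their largest likelihood under any Bernoulli mean, is therefore
$$e^{-m_1\mathrm{kl}(\bar y,\,g(s_a))}\ge e^{-16m_1\Delta^2/v}\ge1/\Gamma .$$
Bayes' formula gives $\Pi[W\mid D^\tau]\ge\Pi[W\mid D_{-a}(h)]/\Gamma$. Thus $\Pi[W\mid D_{-a}(h)]\le\Gamma Z\le\delta_1$, which proves the claim.

Each of (i)–(iii) fails with probability at most $\eta$, by (4) and Hoeffding's inequality. Condition (iv) fails for at most $H+1\le\eta r$ real items. Therefore
$$\mathbb E\sum_{a\text{ real}}\chi_a(h)\le4\eta r. \tag{6}$$

*Step 2: idle items.* Condition on $f$, the workers and all outcome sequences. For a fixed profile $h'$, the difference
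$$\sum_{a\text{ idle}}\chi_a(h')-\sum_{a\text{ real}}\chi_a(h')$$
is a sum of $r$ independent fair signs with coefficients in $\{-1,0,1\}$. The expected maximum of $J$ such sums is at most $\sqrt{2r\ln J}$. By (3), the expected maximum over all profiles is at most $\sqrt{2rH\ln(2r+1)}\le\eta r$. Together with (6), this gives
$$\mathbb E\sum_{a\text{ idle}}\chi_a(h)\le5\eta r. \tag{7}$$

*Step 3: fresh workers.* Let $a$ be the idle item of a fixed pair. It has no influence on the run of $\mathcal A$. Its worker is therefore uniform on $S$ and independent of $(f,D_{-a}(h))$. Moreover, $(f,D_{-a}(h))$ has the same law as $f$ together with the data of the original experiment. So each of the $r$ terms in (7) has expectation equal to the expected unresolved fraction. ∎

### 4. Decoding and removal of the prior

Run the experiment at every scale, with independent samples and coins. Divide $(0,1]$ into $\lceil1/\Delta_0\rceil$ cells of the form $((j-1)\Delta_0,j\Delta_0]$. For worker $i$, strike out a cell $I$ if $\Pi[g(s_i)\in I\mid D]\le\delta_1$ for the data $D$ of some scale. Let $u_i$ be the right endpoint of the highest remaining cell, or 0 if none remains.

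For one worker and one scale, the probability of striking out the true cell is
$$\mathbb E\sum_I\Pi[g(s_i)\in I\mid D]\;\mathbf 1\big\{\Pi[g(s_i)\in I\mid D]\le\delta_1\big\}\le\lceil1/\Delta_0\rceil\delta_1 .$$
Hence the probability that $u_i<\mu_i$ for some $i$ is at most $\delta_2/32$.

Now suppose that $i$ is unresolved at no scale, and consider a cell with left endpoint $x\ge\bar\mu_i+\Delta_0$. Some $\Delta\in\mathcal D$ satisfies $\Delta\le x-\mu_i<2\Delta$. The cell lies in $\mu_i+[\Delta,3\Delta]$, and $z_i\le x<\mu_i+2\Delta$. So the cell is struck out. It follows that $u_i\le\bar\mu_i+2\Delta_0\le(1+\zeta)\bar\mu_i$. By Lemma 3, the loss
$$\mathcal L=\frac{|\{i:u_i>(1+\zeta)\bar\mu_i\}|}{|S|}+\frac1{\delta_2}\mathbf 1\{u_i<\mu_i\text{ for some }i\}$$
has expectation at most $5\eta|\mathcal D|+1/32=1/16$.

The experiments do not depend on $\Pi$. Only the *decoder*, which maps their data to $u$, does. The data and the outputs range over finite sets, so randomized decoders form a compact finite-dimensional simplex. We have shown that every finitely supported prior admits a decoder with expected loss at most $1/16$.

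By von Neumann's minimax theorem, each finite subset of $\mathcal F$ admits a randomized decoder with $\mathbb E_f\mathcal L\le1/16$ for all its members $f$. These are closed conditions on the simplex. By compactness, one randomized decoder satisfies them for all $f\in\mathcal F$.

With this decoder, for every $f$, some $u_i$ falls below $\mu_i$ with probability at most $\delta_2$. More than $|S|/8$ workers fail to be tight with probability at most $1/2$. Repeat the whole procedure $k_0$ times independently and take the coordinatewise minimum. Finally, replace each $u_i$ by $\max\{u_i,z_i,\mu_{\min}\}$.

Property (a) fails with probability at most $k_0\delta_2=\delta/3$. Property (b) fails with probability at most $2^{-k_0}\le\delta/3$. By (5), property (c) holds unless some pilot is inaccurate. Since $\delta_0\le\delta_1$ at every scale, this has probability at most $k_0|\mathcal D|\delta_1\le\delta/3$. The total number of samples is $\tilde O(\nu(\epsilon))$. ∎

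## Appendix B. Proof of Proposition 2

Normalize the weighted crowd $Q$ and assign costs by (1). It suffices to estimate $\rho=\rho(Q)$, which lies in $[\mu_{\max},\kappa\mu_{\max}]$. Add $K$ *reference workers* of context $s_0$. For the enlarged crowd, take an admissible mechanism whose loss and waste are at most $R$ for all $f$ and all costs. Put
$$x_0=b_{\min},\qquad x^*=\mu_0/\rho\in[\kappa^{-2},1].$$
By Assumption 1, $x^*-x_0$ is at least a positive constant. In the *base profile*, every reference worker has cost $x_0$. We show that the number of reference hires in this profile reveals $\rho$.

**Expected hires.** Change the cost of one reference worker $i$ to $x\in[x_0,x^*)$. Let $n_i(x)$ be its number of hires, and $n_Q(x)$ the total number of hires from $Q$. In this profile, $\rho_{(K)}=\mu_0/x$ and $\rho_{(K+1)}=\rho$. Each hire of $j\in Q$ wastes at least $c_j(\mu_0/x-\rho)\ge(\mu_{\min}/\kappa)(x^*-x)$. Therefore
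$$\mathbb En_Q(x)=O\big(R/(x^*-x)\big). \tag{8}$$

Every slot that omits $i$ hires someone from $Q$, so there are at most $n_i(x)+n_Q(x)$ slots. The reference workers contribute at most $K\mu_0$ in expected reward per slot. The bound on the loss thus gives
$$B\rho-R\le K\mu_0\,\mathbb En_i(x)+(K+1)\,\mathbb En_Q(x).$$
Hence $\mathbb En_i(x)\ge B/(Kx^*)-O(R/(x^*-x))$. Define
$$Y=\sum_{i\text{ reference}}\int_{x_0}^{x^*}n_i(x)\,dx .$$
Use the last bound for $x\le x^*-1/B$, and $n_i(x)\ge0$ elsewhere. This gives
$$\mathbb EY\ge\frac{(x^*-x_0)B}{x^*}-O(R\ln B). \tag{9}$$

**Concentration.** Fix $\omega$, and let $U_i(x)$ be the truthful utility of reference worker $i$ at cost $x$. For $x<x'$, truthfulness gives
$$(x'-x)n_i(x')\le U_i(x)-U_i(x')\le(x'-x)n_i(x).$$
As in [18], it follows that $n_i$ is non-increasing and that $U_i(x_0)=U_i(x^*)+\int_{x_0}^{x^*}n_i(x)\,dx$.

Let $T$ be the total number of reference hires in the base profile. Since $U_i(x^*)\ge0$, the reference workers are paid at least $x_0T+Y$ there. Budget feasibility and monotonicity give, respectively,
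$$\xi_1:=B-x_0T-Y\ge0,\qquad\xi_2:=(x^*-x_0)T-Y\ge0 .$$
Moreover,
$$(x^*-x_0)\xi_1+x_0\xi_2=(x^*-x_0)B-x^*Y,\qquad\xi_2-\xi_1=x^*T-B .$$
By (9), the first identity gives $\mathbb E[\xi_1+\xi_2]=O(R\ln B)$. The second then gives
$$\mathbb E\Big|\frac{\mu_0T}B-\rho\Big|=\frac\rho B\,\mathbb E|x^*T-B|=O\Big(\frac{R\ln B}B\Big).$$

**The estimator.** Simulate the mechanism at the base profile, generating the outcomes of the reference workers from the known value $\mu_0$. Only hires from $Q$ need real samples. By (8), their expected number is $O(R)$. Abort if the simulation would exceed eight times this bound, and otherwise return $\mu_0T/B$. By Markov's inequality, it aborts with probability at most $1/8$, and the error exceeds eight times the last displayed bound with probability at most $1/8$. ∎

## Appendix C. Proof of Proposition 3

Let $m=|Q|$. Form a crowd with $K+1$ copies of each worker in $Q$, with the same contexts and costs. Take a mechanism of deferred-acceptance type for this crowd whose loss is always at most $R$. Simulate it, and stop just before the first slot that would bring the number of hires above $n$. Let $A$ be the active set of that slot, with $A=\emptyset$ if there is no such slot. Let $Q'$ consist of the workers with a copy in $A$, or of one arbitrary worker if $A$ is empty.

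**The best ratio is nearly preserved.** In the copied crowd, $\rho_{(K+1)}=\rho(Q)$. The abilities of the simulated hires sum to at most $n$. All later hires would come from $A$ and be paid at least their costs, so their abilities sum to at most $B\rho(Q')$. Hence
$$B\rho(Q)-R\le n+B\,\mathbb E\rho(Q').$$

**The set shrinks.** Fix $f$ and any set $J$ of $K+1$ workers in the copied crowd. Put $\rho'=\mu_{\min}/b_{\min}$, which exceeds $\kappa\mu_{\max}$ by Assumption 1. Change the cost of each $j\in J$ to $\mu_j/\rho'\in[b_{\min},\kappa b_{\min}]$. This lowers it, because $\kappa b_{\min}<1/\kappa$.

In the new profile, $\rho_{(1)}=\rho_{(K+1)}=\rho'$. Writing $p$ for the payment of a hire, budget feasibility gives
$$R\ \ge\ \mathsf{Loss}\ \ge\ \mathbb E\sum_{\text{hires}}(\rho'p-\mu_i),$$
and every summand is nonnegative.

Couple the two profiles through the same $\omega$. If $J\subseteq A$, Definition 2 shows that they have the same hires and payments up to and including the slot that defines $A$. There are more than $n$ such hires. Each is paid at least an original cost, and hence at least $1/\kappa$. So each contributes at least the positive constant $\rho'/\kappa-\mu_{\max}$. It follows that $\Pr[J\subseteq A]=O(R/n)$.

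Summing over $J$ gives
$$\mathbb E\binom{|A|}{K+1}\le\binom{(K+1)m}{K+1}\,O(R/n)\le(em)^{K+1}\,O(R/n).$$
If $|Q'|>m/2$, then $|A|>m/2\ge K+1$, and so $\binom{|A|}{K+1}\ge\big(m/(2K+2)\big)^{K+1}$. Markov's inequality gives $\Pr[|Q'|>m/2]=O(R/n)$. ∎
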